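# BANACH'S THEOREM FOR INHOMOGENEOUS POLYNOMIALS AND RELATED SPHERICAL OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real form of degree $m$ and its symmetric multilinear form have the same maximum modulus over unit vectors. We ask what remains of this fact without homogeneity. We show that every real polynomial of degree at most $m$ on the Euclidean unit sphere is the diagonal of an explicit multi-affine function of $m+1$ unit vectors with the same maximum modulus. Its minimization over the sphere thereby becomes, with no loss, a best rank-1 approximation problem for a symmetric tensor of order $m+1$. Only $m$ vectors are needed if $m\le 2$ or if the sphere is a circle. For each $m\ge3$, however, $m$ vectors do not suffice for some polynomials in high dimension. The best dimension-free constant $K_m$ for $m$ vectors then satisfies $1<K_m<5/4$, and it tends to $3/(2\sqrt2)=1.0606\ldots$ as $m\to\infty$.

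**Key words.** symmetric tensor, best rank-1 approximation, inhomogeneous polynomial, multi-affine function, polarization constant

**AMS subject classifications.** 15A69, 41A17, 46G25, 90C26

## 1. Introduction

Let $f$ be a real form of degree $k$ on $\mathbb R^n$, and let $f[x_1\cdots x_k]$ be the value of its symmetric tensor at the vectors $x_1,\dots,x_k$. Write $\|f\|$ for the maximum of $|f|$ on the unit sphere $S^{n-1}$. Then

$$|f[x_1\cdots x_k]|\le\|f\|\,|x_1|\cdots|x_k|. \tag{1}$$

Equivalently, a symmetric tensor has a best rank-1 approximation which is symmetric. This theorem goes back to Banach [2]. Other proofs were given in [5, 9, 15] and by Zhang, Ling, and Qi [16]. The cases of equality were studied in [4].

In [16], inequality (1) is used to replace the problem

$$p_{\min}:=\min\{p(x): x\in S^{n-1}\}, \tag{2}$$

for a form $p$ of degree $m$, by a problem over $m$ spheres. The form is first shifted by a multiple of $|x|^m$ if $m$ is even, and terms $\langle x_1,x_i\rangle$ are then subtracted from its multilinear form. The resulting objective is no longer multilinear. It is still affine in each vector, and this is all that the alternating power method of [16] needs. One may therefore ask whether $p$ has to be homogeneous at all.

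Let $\mathcal P_m(n)$ consist of the restrictions to $S^{n-1}$ of the real polynomials of degree at most $m$. A *$k$-extension* of $p\in\mathcal P_m(n)$ is a function $P:(\mathbb R^n)^k\to\mathbb R$ which is affine in each argument and satisfies $P(x,\dots,x)=p(x)$ for $x\in S^{n-1}$. Let $\|P\|$ be the maximum of $|P|$ over $(S^{n-1})^k$, so that $\|P\|\ge\|p\|$. Extensions are far from unique, because $1-\langle x_i,x_j\rangle$ vanishes on the diagonal. Our question is the following.

*How large must $k$ be for every $p\in\mathcal P_m(n)$ to have a $k$-extension with $\|P\|=\|p\|$, and how much is lost when $k=m$?*

We have not found this question in the literature. The closest work known to us is as follows. He, Li, and Zhang [10] relax inhomogeneous problems over the ball to multilinear ones, and their guarantee contains a factor that decays at least exponentially in $m$. A class of inhomogeneous quartics on the sphere is treated through a multilinear model in [6]. On the Boolean cube, $m$-extensions are called block-multilinear polynomials. There, Aaronson et al. [1] and O'Donnell and Zhao [14] bound the loss by constants exponential in $m$.

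On the sphere a standard observation does better. After multiplying its homogeneous components by powers of $|x|^2$, we can write $p=f+g$ on $S^{n-1}$, with unique forms $f$ of degree $m$ and $g$ of degree $m-1$. Since $p(-x)=\pm(f(x)-g(x))$,

$$|f(x)|+|g(x)|\le\|p\|\qquad(x\in S^{n-1}). \tag{3}$$

The *standard extension* of $p$ is

$$\Psi_p(x_1,\dots,x_m)=f[\Pi]+\frac1m\sum_{i=1}^m g[\Pi/x_i],\qquad \Pi=x_1\cdots x_m, \tag{4}$$

where $\Pi/x_i$ denotes the product with its $i$th factor omitted. By (1) and (3), $\|\Psi_p\|\le2\|p\|$.

In section 2 we show that there is no loss with $m+1$ vectors, and none with $m$ vectors if $m\le2$ or $n=2$. We then apply this to (2). In section 3 we show that for $m\ge3$ the extra vector is necessary in high dimension. We also show that, in the worst case over all dimensions, no $m$-extension improves on (4), and that the loss tends to $3/(2\sqrt2)$.

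We use the following conventions. Throughout, $m\ge1$ and $n\ge2$. Vectors are multiplied in the symmetric algebra, so $f[\,\cdot\,]$ is a linear functional on the elements whose degree is that of $f$. Inequality (1) holds for every norm that comes from an inner product. The Frobenius norm is $\|\cdot\|_F$, and $p_{\max}$ is the maximum of $p$ on the sphere.

## 2. Extensions with the same norm

The result of this section is the following.

**THEOREM 2.1.** *Let $p\in\mathcal P_m(n)$.*

(a) *$p$ has a symmetric $(m+1)$-extension $P$, depending linearly on $p$, with $\|P\|=\|p\|$.*

(b) *If $m\le2$ or $n=2$, then $p$ has an $m$-extension $P$ with $\|P\|=\|p\|$.*

Part (a) is proved in subsection 2.1 and part (b) in subsection 2.2.

### 2.1. Proof with $m+1$ vectors

Multiplying a form by a new variable is a familiar way of changing its parity; see, e.g., [13]. To treat both parities at once, we need a second multiplier that matches the first. With $p=f+g$ as above, put

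$$H(\xi,x)=\xi f(x)+\frac{\xi^2+|x|^2}{2}\,g(x). \tag{5}$$

This is a form of degree $m+1$ on $\mathbb R\times\mathbb R^n$, and $H(1,x)=p(x)$ on the sphere.

**PROPOSITION 2.1.** *For all $(\xi,x)$,*

$$|H(\xi,x)|\le\|p\|\left(\frac{\xi^2+m|x|^2}{m+1}\right)^{(m+1)/2}. \tag{6}$$

*If $m\ge2$ and $p\ne0$, equality requires $|\xi|=|x|$.*

*Proof.* Write $x=ru$ with $r\ge0$ and $|u|=1$, and let $s=(\xi^2+r^2)/2$. Since $|\xi|r\le s$, inequality (3) gives

$$|H(\xi,x)|\le r^{m-1}s\,(|f(u)|+|g(u)|)\le\|p\|\,r^{m-1}s.$$

By the weighted arithmetic–geometric mean inequality,

$$r^{m-1}s\le\left(\frac{(m-1)r^2+2s}{m+1}\right)^{(m+1)/2},$$

which proves (6). For $m\ge2$, equality forces $r^2=s$. □

The quantity in parentheses in (6) is the square of a Euclidean norm. In this norm $(1,x)$ is a unit vector whenever $|x|=1$. Hence, by (1), the function $P=H[(1,x_1)\cdots(1,x_{m+1})]$ satisfies $\|P\|\le\|p\|$. This proves Theorem 2.1(a). Explicitly, with $\Pi=x_1\cdots x_{m+1}$,

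$$P=\frac1{m+1}\sum_i f[\Pi/x_i]+\frac1{m(m+1)}\sum_{i\ne j}\frac{1+\langle x_i,x_j\rangle}{2}\,g[\Pi/(x_ix_j)]. \tag{7}$$

### 2.2. Proof when $m\le2$ or $n=2$

For $m=1$ take $P=p$. Two cases remain.

*Case 1: $m=2$.* Let $p(x)=x^\top Mx+b^\top x+c$ with $M$ symmetric. Replacing $(M,c)$ by $(M-\alpha I,c+\alpha)$ does not change $p$ on the sphere. We may thus assume that the extreme eigenvalues of $M$ are $\lambda$ and $-\lambda$, with $\lambda\ge0$. Put

$$P(x,y)=x^\top My+\tfrac12b^\top(x+y)+c.$$

Let $x^*$ maximize $p$ on the sphere, so that $2Mx^*+b=2\nu x^*$ for some $\nu$. As in the theory of trust regions [12], we have the identity

$$p_{\max}-p(x)-\nu(1-|x|^2)=(x-x^*)^\top(\nu I-M)(x-x^*)\qquad(x\in\mathbb R^n).$$

The left side is nonnegative on the sphere, and the multiples of the vectors $x-x^*$ with $|x|=1$ are dense in $\mathbb R^n$. Hence $\nu\ge\lambda$, and so $0\preceq\nu I-M\preceq2\nu I$. Polarizing the identity, we obtain

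$$\begin{aligned}p_{\max}-P(x,y)-\nu(1-\langle x,y\rangle)&=(x-x^*)^\top(\nu I-M)(y-x^*)\\&\ge-\tfrac14(x-y)^\top(\nu I-M)(x-y)\ge-\tfrac\nu2|x-y|^2.\end{aligned}$$

For unit vectors $x,y$ this says that $P(x,y)\le p_{\max}$. The same argument applied to $-p$ gives $P(x,y)\ge p_{\min}$.

*Case 2: $n=2$.* Regard $p$ as a trigonometric polynomial in $\theta$. There is a binary form $q$ of degree $2m$ with $q(\cos\phi,\sin\phi)=p(2\phi)$. For $x_i=(\cos\theta_i,\sin\theta_i)$, put $z_i=(\cos\frac{\theta_i}2,\sin\frac{\theta_i}2)$ and $P=q[z_1^2\cdots z_m^2]$. The entries of $z_iz_i^\top$ are affine in $x_i$, so $P$ defines an $m$-extension of $p$. By (1), $\|P\|\le\|q\|=\|p\|$. □

### 2.3. An application: exact reformulations of problem (2)

For $\alpha\in\mathbb R$, let $H_\alpha$ and $P_\alpha$ be given by (5) and (7) for the polynomial $p-\alpha$. Put

$$C_\alpha(\tau,x)=H_\alpha\Big(\sqrt{m+1}\,\tau,\ \sqrt{(m+1)/m}\;x\Big),\qquad \alpha_0=\frac{p_{\min}+p_{\max}}2.$$

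**THEOREM 2.2.** *Let $p\in\mathcal P_m(n)$ and $\alpha\ge\alpha_0$.*

(a) *The minimum of $\alpha+P_\alpha$ over $(S^{n-1})^{m+1}$ is $p_{\min}$. If $\alpha=\alpha_0$, its maximum is $p_{\max}$.*

(b) *We have $p_{\min}=\alpha-\|C_\alpha\|$. Suppose also that $m\ge2$ and $\alpha>\alpha_0$. If the unit vector $(\tau,x)$ gives a best symmetric rank-1 approximation of the tensor of $C_\alpha$, then $\operatorname{sign}(\tau)\,x/|x|$ solves (2).*

*Proof.* We have $\|p-\alpha\|=\alpha-p_{\min}$, and this equals $p_{\max}-\alpha$ when $\alpha=\alpha_0$. Thus (a) follows from Theorem 2.1(a).

By (6), $\|C_\alpha\|=\|p-\alpha\|$. The vector $(\tau,x)$ in (b) maximizes $|C_\alpha|$. By the equality statement in Proposition 2.1, the corresponding argument of $H_\alpha$ is $(\operatorname{sign}\tau,\ x/|x|)$. So $\operatorname{sign}(\tau)\,x/|x|$ maximizes $|p-\alpha|$. Since $\alpha>\alpha_0$, it minimizes $p$. □

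*Remark 2.1.* Any $\alpha$ larger than the sum of the absolute values of the coefficients of $p$ may be used. The theorem also covers the unit ball of $\mathbb R^n$, since a polynomial on the ball is a polynomial on $S^n$ that ignores one coordinate.

## 3. The best constant for $m$ vectors

Define

$$K_m=\sup_{n,\,p}\ \inf_P\frac{\|P\|}{\|p\|},\qquad L_m=\sup_{n,\,p}\frac{\|\Psi_p\|}{\|p\|},$$

where $n\ge2$, $0\ne p\in\mathcal P_m(n)$, and $P$ runs over all $m$-extensions of $p$. Clearly $K_m\le L_m$. By Theorem 2.1(b), $K_1=K_2=1$.

**THEOREM 3.1.** *For every $m\ge3$ we have $K_m=L_m$ and $1<K_m<5/4$. Moreover,*

$$\lim_{m\to\infty}K_m=\frac{3}{2\sqrt2}.$$

In particular, for $m\ge3$ the number $m+1$ in Theorem 2.1(a) cannot be lowered uniformly in $n$, even if symmetry and linearity are given up. We prove $K_m=L_m$ in subsection 3.1. We then bound $L_m$ from below in subsection 3.2 and from above in subsection 3.3.

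### 3.1. Reduction to the standard extension

A symmetric $m$-extension differs from (4) only through its components of degree at most $m-2$. We add up many copies of a given polynomial with random signs. There will be few enough copies to keep the norm almost unchanged, but too many for a bounded form of degree at most $m-2$ to follow the signs.

**PROPOSITION 3.1.** *If $m\ge3$, then $K_m\ge L_m$.*

*Proof.* Fix $q\in\mathcal P_m(d)$ with $\|q\|=1$, and a tuple $a=(a_1,\dots,a_m)$ of unit vectors with $\lambda:=\Psi_q(a)>0$. It suffices to show that $K_m\ge\lambda$. Extend $q$ to $\mathbb R^d$ as the sum of its two forms. By (3),

$$|q(v)|\le|v|^{m-1}\le|v|^2\qquad(|v|\le1).$$

Fix $0<\delta<\min(\lambda,1/4)$. Let $n\to\infty$, and put

$$N=\lceil n^{m-5/2}\rceil,\qquad s=\lceil n^{1-1/(4m)}\rceil.$$

Implied constants in this proof do not depend on $n$.

We use the restricted isometry theorem [8, Theorem 9.2]. It gives an absolute constant $C$ such that, if $n\ge C\delta^{-2}(s\ln(eN'/s)+\ln4)$, then some $n\times N'$ matrix with entries $\pm n^{-1/2}$ has all its submatrices with at most $s$ columns of squared operator norm at most $1+\delta$. We take $N'=n^m$ and keep $N$ columns. These are unit vectors $u_1,\dots,u_N\in\mathbb R^n$, and the case of two columns shows that $|\langle u_j,u_l\rangle|\le\delta$ for $j\ne l$.

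Define isometries $U_j:\mathbb R^d\to\mathbb R^{nd}$ by $U_jv=u_j\otimes v$. Then $U_l^\top U_j=\langle u_l,u_j\rangle I$, and

$$\sum_{j\in J}|U_j^\top x|^2\le1+\delta\qquad(|x|=1,\ |J|\le s). \tag{8}$$

With independent uniform signs $\varepsilon_j$, define $p\in\mathcal P_m(nd)$ by

$$p(x)=\sum_{j=1}^N\varepsilon_j\,q(U_j^\top x).$$

*Step 1: $\|p\|\le1+3\delta$ with probability tending to one.* Let $\tau=\sqrt{2/s}$ and

$$\psi(v)=q(v)\min\{1,\max\{0,\,2-|v|/\tau\}\}.$$

For a unit vector $x$, inequality (8) shows that fewer than $s$ indices satisfy $|U_j^\top x|>\tau$. Only these indices contribute to $\sum_j|(q-\psi)(U_j^\top x)|$. By (8) again, this sum is at most $1+\delta$.

On the unit ball, $|\psi|\le(2\tau)^{m-1}$ and $\psi$ has Lipschitz constant $O(1)$. Also $N\tau^{2m-2}=O(n^{-5/4})$. For fixed $x$, Hoeffding's inequality therefore gives

$$\Pr\Big\{\Big|\sum_j\varepsilon_j\psi(U_j^\top x)\Big|>\delta\Big\}\le2\exp(-cn^{5/4}),$$

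with $c>0$ independent of $n$. The sphere has an $N^{-2}$-net with at most $(3N^2)^{nd}=e^{O(n\log n)}$ points, and the sum is $O(N)$-Lipschitz in $x$. By a union bound, its modulus is at most $2\delta$ on the whole sphere with probability tending to one.

*Step 2: the standard extension follows the signs.* Write $U_ja=(U_ja_1,\dots,U_ja_m)$. Then

$$\frac1N\sum_j\varepsilon_j\Psi_p(U_ja)=\lambda+\frac2N\sum_{j<l}\varepsilon_j\varepsilon_l\,\Psi_q(\langle u_j,u_l\rangle a).$$

Each value of $\Psi_q$ on the right has modulus at most $\delta^m+\delta^{m-1}\le2\delta^2$. So the last term has mean zero and variance at most $8\delta^4$. By Chebyshev's inequality, with probability at least $1/2$,

$$\frac1N\sum_j\varepsilon_j\Psi_p(U_ja)\ge\lambda-\delta. \tag{9}$$

*Step 3: components of low degree do not follow the signs.* Let $0\le k\le m-2$. For a form $r$ of degree $k$ on $\mathbb R^d$, regarded as an element of $\mathcal P_m(d)$, the number

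$$\binom mk^{-1}\sum_{|I|=k}r\Big[\prod_{i\in I}a_i\Big]-\Psi_r(a)$$

depends linearly on $r$. It is thus the inner product of the tensor of $r$ with a fixed symmetric tensor $S_k$. Put $T_k=N^{-1}\sum_j\varepsilon_jU_j^{\otimes k}S_k$. Since $\mathbb E\|T_k\|_F^2=\|S_k\|_F^2/N$, with probability tending to one we have

$$\sum_{k\le m-2}\|T_k\|_F\le n^{1/8}N^{-1/2}. \tag{10}$$

For large $n$, fix signs for which $\|p\|\le1+3\delta$, (9), and (10) all hold.

Let $P$ be any $m$-extension of $p$. Averaging over permutations does not increase $\|P\|$, so we may take $P$ symmetric. Then

$$P=\sum_{k=0}^m\binom mk^{-1}\sum_{|I|=k}r_k\Big[\prod_{i\in I}x_i\Big],$$

where $r_k$ is a form of degree $k$ and $\sum_kr_k=p$ on the sphere. Each summand can be isolated by a signed average over the substitutions $x_i\mapsto\pm x_i$. Hence $\|r_k\|\le2^m\|P\|$.

Let $R_k$ be the tensor of $r_k$. For $k\ge1$, each of its $(nd)^{k-1}$ fibers has length at most $\|r_k\|$, by (1). As $m\ge3$, it follows that

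$$\|R_k\|_F\le2^m(nd)^{(m-3)/2}\|P\|\qquad(0\le k\le m-2).$$

Now $\Psi_p=\sum_k\Psi_{r_k}$, and the terms with $k=m$ and $k=m-1$ cancel in $P-\Psi_p$. Also $\Psi_{r_k}(U_ja)=\Psi_{r_k\circ U_j}(a)$, because $U_j$ is an isometry. By (10),

$$\Big|\frac1N\sum_j\varepsilon_j(P-\Psi_p)(U_ja)\Big|=\Big|\sum_{k\le m-2}\langle R_k,T_k\rangle\Big|=O(n^{-1/8})\,\|P\|.$$

Together with (9), this gives $(1+O(n^{-1/8}))\|P\|\ge\lambda-\delta$, uniformly in $P$. Therefore $K_m\ge(\lambda-\delta)/(1+3\delta)$. Letting $\delta\to0$ completes the proof. □

### 3.2. Lower bounds

By Proposition 3.1, it is enough to find polynomials on the circle whose standard extensions are large.

**PROPOSITION 3.2.** *We have $L_m>1$ for $m\ge3$, and $\liminf_{m\to\infty}L_m\ge3/(2\sqrt2)$.*

*Proof.* Let $\gamma=\cos^2\frac\pi{2m}$ and

$$p(\theta)=T_m(\gamma\cos\theta+1-\gamma),$$

where $T_m$ is the Chebyshev polynomial. Then $\|p\|=p(0)=1$, $p'(0)=0$, $p''(0)=-\gamma m^2$, and $p(\pi)=(-1)^{m+1}$. In particular, $f=0$ and $g=1$ at $\theta=0$.

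Regard $\Psi_p$ as a function of $m$ angles. At the origin its value is $1$, and its gradient vanishes by symmetry. Let $A=\partial_1^2\Psi_p(0)$ and $B=\partial_1\partial_2\Psi_p(0)$. Formula (4) gives $A=-(m-1)/m$. Differentiating along the diagonal gives $mA+m(m-1)B=-\gamma m^2$. Hence

$$\Psi_p(\theta,-\theta,0,\dots,0)=1+(A-B)\theta^2+O(\theta^3),\qquad A-B=\frac{\gamma m}{m-1}-1.$$

For $m\ge3$ we have $1-\gamma\le\pi^2/(4m^2)<1/m$. So $A-B>0$, and $L_m>1$.

For the second assertion we use a Blaschke factor, as in the classical coefficient problems for bounded analytic functions [7, Chapter 8]. With $\beta=1/\sqrt2$, write

$$\frac{\beta+w}{1+\beta w}=\sum_{i\ge0}b_iw^i.$$

Then $b_0=1/\sqrt2$, $b_1=1/2$, and $\sum_i|b_i|<\infty$. The function has modulus one on $|w|=1$. Therefore

$$p_m(\theta)=\sum_{i=0}^mb_i\cos(m-i)\theta$$

satisfies $\|p_m\|\le1+\sum_{i>m}|b_i|=1+o(1)$.

Identify $\mathbb R^2$ with $\mathbb C$. At unit complex numbers $z_1,\dots,z_k$, the multilinear form of $\operatorname{Re}(z^{k-j}\bar z^j)$ takes the value

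$$\operatorname{Re}\Big(z_1\cdots z_k\binom kj^{-1}\sum_{|I|=j}\ \prod_{l\in I}\bar z_l^{\,2}\Big),$$

where the products are now those of complex numbers. For fixed $j$, the average over $I$ equals $(k^{-1}\sum_l\bar z_l^{\,2})^j+O(1/k)$.

Take $\lfloor m/2\rfloor$ copies of each of $e^{\pm\mathrm i\pi/4}$, together with the point $1$ if $m$ is odd. Their product is $1$. The mean of $\bar z_l^{\,2}$ is $O(1/m)$, even after one point is deleted.

Let $s_i$ be the value at this tuple of the standard extension of $\cos(m-i)\theta$. The relevant form has $k=m$ if $i=2j$, and $k=m-1$ if $i=2j+1$. Thus $|s_i|\le1$ and $s_0=1$. As $m\to\infty$, we have $s_1\to1/\sqrt2$ and $s_i\to0$ for each $i\ge2$. By dominated convergence, the value of $\Psi_{p_m}$ tends to $b_0+b_1/\sqrt2=3/(2\sqrt2)$. □

*Example 3.1.* For $m=3$, the first polynomial in this proof is $p(u,v)=u^2-\frac{11}{16}v^2-\frac{27}{16}uv^2$, with $\|p\|=1$. At the angles $(\theta,-\theta,0)$ with $\cos\theta=8/11$, its standard extension equals $91/88$. By Theorem 2.1(b), a different 3-extension of $p$ has norm one. Proposition 3.1 shows that no such repair is possible for suitable signed sums of many copies of $p$.

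### 3.3. Upper bounds

Let $t=(1,0)\in\mathbb R\times\mathbb R^n$, and write $(\xi,x)=\xi t+x$. Then

$$\Psi_p(x_1,\dots,x_m)=(f+\xi g)\big[(t+x_1)\cdots(t+x_m)\big]. \tag{11}$$

**PROPOSITION 3.3.** *For $m\ge3$, $L_m\le e^{2/9}<5/4$.*

*Proof.* Let $\|p\|=1$ and $\gamma=(m-1)^{m-1}/m^m$. By (3) and the arithmetic–geometric mean inequality,

$$|f(x)+\xi g(x)|\le|x|^{m-1}\max(|x|,|\xi|)\le(|x|^2+\gamma\xi^2)^{m/2}.$$

By (1) and (11),

$$\|\Psi_p\|\le(1+\gamma)^{m/2}\le\exp\big(\tfrac12(1-1/m)^{m-1}\big)\le e^{2/9}.\qquad□$$

For the sharp bound we replace $f+\xi g$ by a form in $x$ alone, chosen according to the tuple. Three lemmas are needed. The first produces the constant.

**LEMMA 3.1.** *Let $m\ge2$, $\|p\|\le1$, and $y\in\mathbb R^n$ with $|y|^2\le1/8$. Then the form*

$$h(x)=f(x)+4\langle y,x\rangle g(x)-|x|^2g[yx^{m-2}]$$

*satisfies $\|h\|\le\frac m{m-1}\cdot\frac3{2\sqrt2}$.*

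*Proof.* Fix a unit vector $z$, and write $y=\eta z+\kappa w$ with $w$ a unit vector orthogonal to $z$. Let a prime denote the derivative at $\theta=0$ along $z\cos\theta+w\sin\theta$. With $p_\pm=f\pm g$,

$$h(z)=f(z)+3\eta g(z)-\frac{\kappa g'}{m-1}=\frac12\sum_\pm\Big((1\pm3\eta)p_\pm(z)\mp\frac{\kappa p_\pm'}{m-1}\Big).$$

The Bernstein–Szegő inequality [3, Theorem 5.1.3] states that $T^2+(T'/m)^2\le1$ for every real trigonometric polynomial $T$ of degree at most $m$ with $|T|\le1$. By (3), it applies to $p_\pm$. Hence

$$|h(z)|\le\frac m{m-1}\cdot\frac12\sum_\pm\sqrt{(1\pm3\eta)^2+\kappa^2}.$$

Since $\eta^2+\kappa^2\le1/8$, we have $(1\pm3\eta)^2+\kappa^2\le(3\pm8\eta)^2/8$ and $8|\eta|<3$. The two square roots therefore sum to at most $6/\sqrt8$. □

The second lemma says that a certain quadratic expression becomes negligible when it is multiplied by many repeated vectors.

**LEMMA 3.2.** *Let $u,v$ be unit vectors and $Q=u^2+v^2-2\langle u,v\rangle uv$. Every form $r$ of degree $2k\ge2$ satisfies*

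$$\big|r[Q\,(uv)^{k-1}]\big|\le4\|r\|/\sqrt k.$$

*Proof.* Write $u=ca+sb$ and $v=ca-sb$, with $a,b$ orthonormal and $c^2+s^2=1$. Then $uv=c^2a^2-s^2b^2$ and $Q=4c^2s^2(a^2+b^2)$. For $\varepsilon=\pm1$,

$$uv+\varepsilon Q/4=c^2(1+\varepsilon s^2)\,a^2-s^2(1-\varepsilon c^2)\,b^2,$$

and the absolute values of the two coefficients sum to one. By (1), the function

$$(\varepsilon_1,\dots,\varepsilon_k)\mapsto r\Big[\prod_{i=1}^k(uv+\varepsilon_iQ/4)\Big]$$

is bounded by $\|r\|$ on $\{\pm1\}^k$. Each of its $k$ linear coefficients equals $r[Q(uv)^{k-1}]/4$. Bessel's inequality gives the claim. □

The third lemma creates repeated vectors while preserving first and second moments. Its proof randomizes the passage to bisectors used in [16, Algorithm 2.1]; compare also [4, 15]. The resulting process resembles Moran's model in genetics [11].

**LEMMA 3.3.** *For unit vectors $x_1,\dots,x_k$ with $k\ge2$, there is a random triple $(\sigma,\zeta,z)\in\{\pm1\}\times\mathbb R\times S^{n-1}$ such that*

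$$\mathbb E\,\sigma(\zeta t+z)^k\equiv\prod_i(t+x_i)\pmod{t^2},$$

$$\mathbb E\,zz^\top=\frac1k\sum_ix_ix_i^\top,\qquad\mathbb E\,\zeta z=\frac1k\sum_ix_i,\qquad\mathbb E\,\zeta^2\le1.$$

*Proof.* Consider a Markov chain whose state is a sign $\sigma$ and vectors $X_i=\xi_it+x_i$ with $|x_i|=1$. Initially $\sigma=1$ and all $\xi_i=1$. In one step, choose a pair $i<j$ uniformly, and put

$$X_\pm=(X_i\pm X_j)/2,\qquad c_\pm=|x_i\pm x_j|/2,$$

so that $c_+^2+c_-^2=1$. With probability $c_\pm^2$, replace both $X_i$ and $X_j$ by $X_\pm/c_\pm$, and multiply $\sigma$ by $\pm1$.

We have

$$X_iX_j=X_+^2-X_-^2,\qquad X_iX_i^\top+X_jX_j^\top=2X_+X_+^\top+2X_-X_-^\top.$$

If $c_\pm=0$, then $X_\pm$ is a multiple of $t$. It follows that $\sigma\prod_iX_i$ modulo $t^2$, the matrix $M=\sum_ix_ix_i^\top$, and the vector $\sum_i\xi_ix_i$ are martingales. Likewise, $\sum_i\xi_i^2$ is a supermartingale.

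Given the state and the pair, the increment of $M$ has mean squared Frobenius norm $8c_+^2c_-^2=2(1-\langle x_i,x_j\rangle^2)$. The martingale $M$ is bounded, so the expectations of these quantities are summable over time. Thus $\mathbb E(1-\langle x_i,x_j\rangle^2)\to0$ for all $i,j$.

At a given time, change the signs of the $X_i$ so that $\langle x_i,x_1\rangle\ge0$, and adjust $\sigma$ so that $\sigma\prod_iX_i$ is unchanged. This does not affect the other three quantities. Put $z=x_1$ and $\zeta=k^{-1}\sum_i\xi_i$. Then $\mathbb E\zeta^2\le1$ and $\mathbb E\max_i|x_i-z|^2\to0$.

Replacing every $x_i$ by $z$ changes each of the three martingales by

$$O\Big(\big(1+\sum_i|\xi_i|\big)\max_i|x_i-z|\Big),$$

which tends to zero in mean by the Cauchy–Schwarz inequality. So the three required identities hold with errors tending to zero.

Finally, the bound $\mathbb E\zeta^2\le1$ makes the laws of $(\sigma,\zeta,z)$ tight. It also makes the integrands in the three identities uniformly integrable, since they are affine in $\zeta$. Any weak limit point has the stated properties. □

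**PROPOSITION 3.4.** *We have $L_m\le3/(2\sqrt2)+O(m^{-1/4})$.*

*Proof.* Let $m\ge9$ and $\|p\|\le1$, and let $x_1,\dots,x_m$ be unit vectors. All implied constants below are absolute. Put

$$\mu=\frac1m\sum_ix_i,\qquad\rho=\frac1m\sum_ix_ix_i^\top,\qquad y=(I+2\rho)^{-1}\mu.$$

For every $w$ we have $\langle w,\mu\rangle^2\le w^\top\rho w$. Take $w=(I+2\rho)^{-1}y$. Since $8\lambda\le(1+2\lambda)^2$ for every eigenvalue $\lambda$ of $\rho$, we get $|y|^4\le|y|^2/8$. So Lemma 3.1 applies to $y$.

Write $f+\xi g=h+\varphi$, where

$$\varphi(\xi,x)=(\xi-4\langle y,x\rangle)\,g(x)+|x|^2g[yx^{m-2}].$$

By (11), (1), and Lemma 3.1, it remains to prove that

$$\varphi\big[(t+x_1)\cdots(t+x_m)\big]=O(m^{-1/4}). \tag{12}$$

Split the indices into $\nu=\lfloor\sqrt m\rfloor$ groups whose sizes $k_j$ differ by at most one. Then $k_j\ge\nu$ and $w_j:=k_j/m\le2/\nu$. Apply Lemma 3.3 to the groups independently, obtaining triples $(\sigma_j,\zeta_j,z_j)$. As $\varphi$ is affine in $\xi$, the functional $\varphi[\,\cdot\,]$ vanishes on multiples of $t^2$. The left side of (12) therefore equals $\mathbb E\,\sigma_1\cdots\sigma_\nu\Delta$, where

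$$\Delta=\varphi\Big[\prod_j(\zeta_jt+z_j)^{k_j}\Big].$$

Put

$$Z=\prod_jz_j^{k_j},\qquad c_{jl}=\langle z_j,z_l\rangle,\qquad a_j=g[Z/z_j],\qquad d_j(v)=g[vZ/z_j^2].$$

By (1), $|a_j|\le1$ and $|d_j(v)|\le|v|$. Expanding $\Delta$, we obtain

$$\Delta=\sum_jw_j(\zeta_j-4\langle y,z_j\rangle)a_j+\sum_{j,l}w_jw_l\,c_{jl}\,g[yZ/(z_jz_l)]+O(1/m). \tag{13}$$

Here the exact weights in the double sum are $(k_jk_l-\delta_{jl}k_j)/(m(m-1))$. They differ from the weights $w_jw_l$ by at most $2/(m-1)$ in total.

For $j\ne l$, write $Z=(z_jz_l)^\nu R$, where $R$ is a product of unit vectors. The form $x\mapsto g[vRx^{2\nu-2}]$ has norm at most $|v|$. Lemma 3.2 with $k=\nu-1$ gives

$$d_j(v)+d_l(v)-2c_{jl}\,g[vZ/(z_jz_l)]=O(\nu^{-1/2}|v|). \tag{14}$$

For $j=l$ the left side is zero. Define the linear functional

$$\Lambda(v)=\sum_lw_l\big(2\langle v,z_l\rangle a_l-d_l(v)\big),$$

which satisfies $|\Lambda(v)|\le3|v|$.

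We use (14) twice. First take $v=z_j$. The left side becomes $a_j+d_l(z_j)-2c_{jl}a_l$, and averaging over $l$ with the weights $w_l$ gives

$$a_j=\Lambda(z_j)+O(\nu^{-1/2}).$$

Next take $v=y$ and average over both $j$ and $l$. Up to $O(\nu^{-1/2})$, the double sum in (13) then equals

$$\sum_lw_ld_l(y)=2\sum_lw_l\langle y,z_l\rangle a_l-\Lambda(y).$$

Substituting these two relations into (13), we find

$$\Delta=\Lambda(V-y)+O\Big(\nu^{-1/2}\Big(1+\sum_jw_j|\zeta_j|\Big)\Big),\qquad V=\sum_jw_j(\zeta_j-2\langle y,z_j\rangle)z_j.$$

By Lemma 3.3 and the choice of $y$, we have $\mathbb EV=\mu-2\rho y=y$. The summands of $V$ are independent, so

$$\mathbb E|V-y|^2\le\sum_jw_j^2\,\mathbb E(|\zeta_j|+1)^2\le8/\nu.$$

Since $|\Lambda(V-y)|\le3|V-y|$ and $\mathbb E|\zeta_j|\le1$, we conclude that $\mathbb E|\Delta|=O(\nu^{-1/2})$. This proves (12). □

Propositions 3.1–3.4 together prove Theorem 3.1.

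**Final remark.** Theorem 3.1 shows that the order $m+1$ in Proposition 2.1 cannot be lowered by a different homogenization. Suppose that $p=c\circ\iota$ on the sphere, where $c$ is a form of degree $m$ on a Euclidean space and $\iota$ is an affine map sending the sphere into the unit ball. Then $c[\iota(x_1)\cdots\iota(x_m)]$ is an $m$-extension of norm at most $\|c\|$. For $m\ge3$, some $p$ therefore admits no such $c$ with $\|c\|=\|p\|$.

This obstruction concerns the norm, which controls both extreme values at once. It does not exclude $m$-extensions that preserve only the minimum. The proof also needs large dimension. We do not know the exact value of $K_m$ for any single $m\ge3$, nor whether a loss already occurs on $S^2$.
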